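# A calculus proof of the spectral gap estimate for continuous spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a smooth function on $\mathbb R^n$ with $e^{-U}$ integrable. A theorem of M.-F. Chen bounds the spectral gap of the Gibbs measure from below in terms of the gaps of its one-dimensional conditional measures and the mixed derivatives of $U$. We prove this theorem, under the same assumptions and with the same constants, by calculus alone. On a cube, a centered smooth function is the weighted divergence of a triangular vector field, which is found by successive integrations in one variable. For such a field, one integration by parts evaluates each cross term in the variance. No spectral theory, elliptic regularity or density theorem for the generator is needed.

## 1. Introduction

A standard way to obtain a Poincaré inequality for weakly interacting continuous spins is to start from the inequality for one spin, with the others frozen. This approach is due to Helffer [1] and was developed by Ledoux [2]. Chen [3] gave it a pointwise form that requires neither convexity nor uniform bounds on the interaction. The purpose of this note is to give an elementary proof of Chen's theorem.

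Let $U\in C^\infty(\mathbb R^n)$ with $Z=\int e^{-U}dx<\infty$, and put $d\mu=e^{-U}dx/Z$. The spectral gap $\lambda_1(U)$ is the best constant $\kappa$ in

$$\kappa\operatorname{Var}_\mu(f)\le\int|\nabla f|^2d\mu,\qquad f\in C_0^\infty(\mathbb R^n).\tag{1.1}$$

Write $x_{\setminus i}$ for the coordinates of $x$ other than $x_i$. Freezing them turns $U$ into a potential on the line, whose spectral gap in the sense of (1.1) is denoted by $\lambda_1^{x_{\setminus i}}$. By Fubini's theorem, $e^{-U}$ is integrable on almost every such line. On the remaining lines we set $\lambda_1^{x_{\setminus i}}=0$. The resulting function is finite and measurable, because the infimum of the Rayleigh quotients may be taken over a fixed countable set of test functions.

**Theorem 1.1** (Chen [3; Theorem 1.1]). *Let $U\in C^\infty(\mathbb R^n)$ with $e^{-U}$ integrable, and let $H(x)$ be the symmetric matrix with entries*

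$$H_{ii}(x)=\lambda_1^{x_{\setminus i}},\qquad H_{ij}(x)=\partial_{ij}U(x)\quad(i\ne j).$$

*Then*

$$\lambda_1(U)\ \ge\ \inf_{x}\lambda_{\min}(H(x))\ \ge\ \inf_{x}\ \sup_{w\in(0,\infty)^n}\ \min_{1\le i\le n}\Big(\lambda_1^{x_{\setminus i}}-\sum_{j:\,j\ne i}|\partial_{ij}U(x)|\,\frac{w_j}{w_i}\Big).\tag{1.2}$$

The proof also works with essential infima, so the convention on the exceptional lines plays no role.

The earlier proofs known to us go through the operator $L=\Delta-\langle\nabla U,\nabla\rangle$. The simplest is that of Barthe and Cordero-Erausquin [4; §2]. Bochner's formula, used in $\mathbb R^n$ and on each coordinate line, together with the dual form of the one-dimensional Poincaré inequality, gives

$$\int(L\varphi)^2d\mu\ge\int\langle H\nabla\varphi,\nabla\varphi\rangle\,d\mu,\qquad\varphi\in C_0^\infty(\mathbb R^n).$$

To deduce (1.1), one must solve the Poisson equation $-L\varphi=f-\mu(f)$, at least approximately. For this, [4] quotes the fact that the images under $L$ of compactly supported functions are dense among the centered functions in $L^2(\mu)$. The usual proof of that fact combines elliptic regularity with a cutoff argument (cf. [5]). In [3], the corresponding steps are the spectral theorem and the passage from the domain of $L$ to $C_0^\infty$. The related estimate of Menz and Otto [6] solves the Poisson equation under an a priori Poincaré inequality.

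We avoid this equation altogether. It asks for a *gradient* field with prescribed weighted divergence, and we use a *triangular* field instead, whose $i$th component depends only on $x_1,\dots,x_i$. This makes two steps easier. The field is obtained from the fundamental theorem of calculus, and Bochner's formula is replaced by a single integration by parts for each pair of sites.

The triangular construction is classical. It is the infinitesimal form of the Knothe–Rosenblatt map [7, 8], and is akin to Moser's construction on a cube [9]. The closest use of it that we know is by Cordero-Erausquin and Gozlan [10]. They derive a transport inequality for log-concave measures from the Knothe map, and linearize it to obtain weighted Poincaré inequalities. The treatment of the diagonal terms by one-dimensional gaps is Helffer's idea. Our contribution is the observation that the two fit together to give Theorem 1.1 directly.

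In §2 we construct the field and obtain a formula for the variance. Theorem 1.1 is proved in §3, without appeal to any of the cited results. In §4 we recall how it applies to lattice models.

## 2. A formula for the variance

Fix $R>0$, and let $I=[-R,R]$, $Q=I^n$ and $\nu=\mu(\,\cdot\mid Q)$. Smoothness on $Q$ is understood up to the boundary. Put

$$\partial_i^*v=-e^{U}\partial_i(e^{-U}v)=v\,\partial_iU-\partial_iv.$$

If $g$ and $v$ are smooth on $Q$ and $v=0$ for $x_i=\pm R$, integration by parts in $x_i$ gives

$$\int g\,\partial_i^*v\,d\nu=\int v\,\partial_ig\,d\nu.\tag{2.1}$$

Call a smooth field $V=(V_1,\dots,V_n)$ on $Q$ *triangular* if each $V_i$ depends only on $x_1,\dots,x_i$ and vanishes for $x_i=\pm R$.

**Lemma 2.1.** *Let $\rho>0$ and $h$ be smooth on $Q$, with $\int_Qh\,dx=0$. Then $\sum_i\partial_i(\rho V_i)=h$ for some triangular field $V$.*

*Proof.* We use induction on $n$. Let a bar denote integration in $x_n$ over $I$. The induction hypothesis, applied to $\bar\rho$ and $\bar h$, gives a triangular field $(V_1,\dots,V_{n-1})$ on $I^{n-1}$ with $\sum_{i<n}\partial_i(\bar\rho V_i)=\bar h$. For $n=1$ this equation reads $0=\bar h$, which is the assumption.

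Since these $V_i$ do not depend on $x_n$, the remainder $r=h-\sum_{i<n}\partial_i(\rho V_i)$ satisfies $\bar r=0$. Hence the smooth function

$$V_n(x)=\frac1{\rho(x)}\int_{-R}^{x_n}r(x_1,\dots,x_{n-1},t)\,dt$$

vanishes for $x_n=\pm R$, and $\partial_n(\rho V_n)=r$. ∎

**Proposition 2.2.** *For every smooth $f$ on $Q$ there is a triangular field $V$ such that*

$$\operatorname{Var}_\nu(f)=\int\langle\nabla f,V\rangle\,d\nu,\tag{2.2}$$

$$\operatorname{Var}_\nu(f)=\sum_i\int(\partial_i^*V_i)^2d\nu+\sum_{i\ne j}\int(\partial_{ij}U)\,V_iV_j\,d\nu.\tag{2.3}$$

*Proof.* Lemma 2.1 with $\rho=e^{-U}$ and $h=(\nu(f)-f)e^{-U}$ gives a triangular $V$ with

$$f-\nu(f)=\sum_i\partial_i^*V_i.\tag{2.4}$$

Multiplying by $f$, integrating and using (2.1), we get (2.2).

Next let $i<j$. Since $V_i$ does not depend on $x_j$,

$$\partial_j(\partial_i^*V_i)=\partial_j(V_i\,\partial_iU-\partial_iV_i)=V_i\,\partial_{ij}U.$$

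Hence (2.1), in the variable $x_j$, gives

$$\int(\partial_i^*V_i)(\partial_j^*V_j)\,d\nu=\int(\partial_{ij}U)\,V_iV_j\,d\nu.$$

Squaring (2.4) and integrating now gives (2.3). ∎

## 3. Proof of Theorem 1.1 and some remarks

Only the diagonal terms of (2.3) remain to be estimated. For these we use the familiar dual form of the Poincaré inequality on the line.

**Lemma 3.1.** *Let $u\in C^\infty(\mathbb R)$ with $e^{-u}$ integrable. Let $m$ be the probability measure with density proportional to $e^{-u}$, and let $\lambda=\lambda_1(u)$. If $v$ is smooth on $I$ and $v(\pm R)=0$, then*

$$\lambda\int_Iv^2\,dm\le\int_I(u'v-v')^2\,dm.$$

*Proof.* Denote the integrals on the left and right by $A$ and $B$. Extend $v$ by zero, and let $g$ be its primitive with $m(g)=0$. Then $g$ is $C^1$, and both $g$ and $g'$ are bounded. The Poincaré inequality extends to such functions: mollify, multiply by a cutoff $\chi(t/k)$, and use bounded convergence. Thus $\lambda\,m(g^2)\le A$.

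Integration by parts gives $A=\int_Ig\,(u'v-v')\,dm$. By the Cauchy–Schwarz inequality,

$$\lambda A^2\le\lambda\,m(g^2)\,B\le AB,$$

and so $\lambda A\le B$. ∎

*Proof of Theorem 1.1.* (a) Let $\kappa=\inf_x\lambda_{\min}(H(x))$. For the first inequality we may assume $\kappa>0$. Take $f\in C_0^\infty(\mathbb R^n)$, and let $V$ be given by Proposition 2.2. Apply Lemma 3.1 to $V_i$ on almost every line in the $i$th direction that meets $Q$, and integrate over the other coordinates. This gives

$$\int(\partial_i^*V_i)^2d\nu\ge\int\lambda_1^{x_{\setminus i}}\,V_i^2\,d\nu.$$

Therefore, by (2.3),

$$\operatorname{Var}_\nu(f)\ge\int\langle HV,V\rangle\,d\nu\ge\kappa\int|V|^2d\nu.\tag{3.1}$$

Subtracting this from twice (2.2), we obtain

$$\operatorname{Var}_\nu(f)\le\int\big(2\langle\nabla f,V\rangle-\kappa|V|^2\big)\,d\nu\le\frac1\kappa\int|\nabla f|^2d\nu.\tag{3.2}$$

The two ends of (3.2) involve only integrals of the bounded functions $f$, $f^2$ and $|\nabla f|^2$. Letting $R\to\infty$ gives (1.1), and so $\lambda_1(U)\ge\kappa$.

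(b) The second inequality is the weighted Gershgorin bound. For $w\in(0,\infty)^n$ and $\xi\in\mathbb R^n$ we have $2|\xi_i\xi_j|\le\xi_i^2w_j/w_i+\xi_j^2w_i/w_j$. Since $H(x)$ is symmetric, it follows that

$$\langle H(x)\xi,\xi\rangle\ge\sum_i\Big(\lambda_1^{x_{\setminus i}}-\sum_{j:\,j\ne i}|\partial_{ij}U(x)|\,\frac{w_j}{w_i}\Big)\xi_i^2.$$

Take the minimum over unit vectors $\xi$, then the supremum over $w$, and finally the infimum over $x$. ∎

The following remarks compare this argument with the earlier ones.

**Remark 3.2.** Suppose only that $H(x)$ is positive definite almost everywhere. Keep the term $\langle HV,V\rangle$ from (3.1), and use

$$2\langle\nabla f,V\rangle-\langle HV,V\rangle\le\langle H^{-1}\nabla f,\nabla f\rangle$$

in (3.2). The same proof then gives

$$\operatorname{Var}_\mu(f)\le\int\langle H^{-1}\nabla f,\nabla f\rangle\,d\mu,\qquad f\in C_0^\infty(\mathbb R^n).$$

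Thus, for smooth $U$ and these test functions, we also recover the inequality of Brascamp–Lieb type in [4; §2].

**Remark 3.3.** Let $V$ be any smooth field on $Q$ with $V_i=0$ for $x_i=\pm R$. For $i\ne j$, two integrations by parts give the classical identity

$$\int(\partial_i^*V_i)(\partial_j^*V_j)\,d\nu=\int\big[(\partial_{ij}U)V_iV_j+(\partial_jV_i)(\partial_iV_j)\big]\,d\nu.$$

The earlier proofs take $V$ to be a gradient, so that the last product is a square and can be dropped. The price is a second-order elliptic equation for $V$. For a triangular field one of the two factors is zero, and no such equation arises. Non-gradient fields also appear in the Bochner method of Han and Zhu [11], but there they come from a weighted Poisson equation.

## 4. Continuous spin systems

We close by recalling the lattice estimate for which the theorem was designed (cf. [2] and [3; §6]). Let $u\in C^\infty(\mathbb R)$ and put $u_b(t)=u(t)+bt$. Assume that $e^{-u_b}$ is integrable for every $b\in\mathbb R$, and set $\gamma(u)=\inf_b\lambda_1(u_b)$.

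For a finite nonempty set $\Lambda\subset\mathbb Z^d$, a boundary condition $\omega$ and a constant $J\ge0$, define

$$U_\Lambda^\omega(x)=\sum_{i\in\Lambda}u(x_i)-2J\sum_{\langle ij\rangle}x_ix_j.$$

The last sum runs over the nearest-neighbor bonds that meet $\Lambda$, with $x_j=\omega_j$ for $j\notin\Lambda$.

**Corollary 4.1.** *Under these assumptions, if $\exp(-U_\Lambda^\omega)$ is integrable, then*

$$\lambda_1(U_\Lambda^\omega)\ge\gamma(u)-4dJ.$$

*Proof.* Each one-site potential equals some $u_b$ up to a constant, so $H_{ii}\ge\gamma(u)$. Each row of $H$ has at most $2d$ nonzero entries off the diagonal, all equal to $-2J$. Apply (1.2) with $w_i\equiv1$. ∎

For $u(t)=(\alpha+2dJ)t^2$ with $\alpha>0$, the Gaussian Poincaré inequality gives $\gamma(u)=2\alpha+4dJ$. We recover the spectral gap bound $2\alpha$ of [3; Theorem 6.2]. For $u(t)=t^4-\beta t^2$, explicit lower bounds on $\gamma(u)$ are given in [3; §§4–5]. Those one-dimensional estimates, and the logarithmic Sobolev inequalities of [3], are separate from Theorem 1.1 and are not reproved here.
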